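# How Fast Can a Computation Tree Converge? Tight Lower Bounds for Local and Asynchronous SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The Birch SGD framework of Tyurin and Sivtsov describes distributed SGD methods by computation trees. Its authors give an example in which frequent model updates beat minibatching. We determine how large this advantage can be on smooth strongly convex problems. Let $\kappa$ be the condition number and $S=1+\sigma^2/\varepsilon$. Every tree with tree distance $R$ whose shape does not depend on the gradients needs, for any step size,

$$\Omega\left(\left(\sqrt\kappa+\kappa\sqrt{\tfrac{S}{R+1}}+\kappa\tfrac{S}{R+1}\right)\log\tfrac{L\Delta}{\varepsilon}\right)$$

sequential gradient computations. We construct trees that attain this bound up to a constant factor when $\sigma=0$, and up to a power of $\log\kappa$ otherwise. For Asynchronous SGD on $n$ workers with fixed speeds, noise turns the square root into a cube root. When $1\le\sigma^2/\varepsilon\le n$, the largest possible speed-up over tuned minibatch SGD on $n$ workers of the fastest speed is $\Theta(\min\{\sqrt\kappa,(n\varepsilon/\sigma^2)^{1/3}\})$. The lower bounds come from counting independent sets in the graph of gradients that miss each other.

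## 1 Introduction

Local and asynchronous SGD methods differ in which earlier updates each stochastic gradient sees. We ask how much speed can be gained from this choice alone. We consider the problem

$$\min_{x\in\mathbb R^d} f(x)$$

and seek an $\varepsilon$-stationary point, that is, a random $\bar x$ with $\mathbb E\|\nabla f(\bar x)\|^2\le\varepsilon$.

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz.

**Assumption 1.2.** The function $f$ is $\mu$-strongly convex, and the starting point satisfies $f(x^0)-f^*\le\Delta$.

**Assumption 1.3.** At every $x$, we have $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Throughout, we write

$$\kappa:=L/\mu,\qquad S:=1+\sigma^2/\varepsilon,\qquad \Lambda:=\log(L\Delta/\varepsilon).$$

We assume $\kappa\ge8$ and $\varepsilon\le\mu\Delta/\kappa$, so that $\Lambda\ge2\log\kappa>4$. One stochastic gradient takes at least $h$ seconds, and communication is free. Asymptotic notation hides only absolute constants.

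### 1.1 Related work

**Optimal methods and computation trees.** For nonconvex problems, Rennala SGD (Tyurin & Richtárik, 2023) and Ringmaster ASGD (Maranjyan et al., 2025) have optimal time complexity. Tyurin & Sivtsov (2025) analyze these and eight further methods with one theorem, which uses a step size $\gamma\le1/(2RL)$ for tree distance $R$. They recommend $R=\Theta(\sigma^2/\varepsilon)$.

Their Section J gives a noiseless strongly convex quadratic on which Ringmaster ASGD is faster than Rennala SGD. That comparison fixes the batch size at $\Theta(\sigma^2/\varepsilon)$, and the gap disappears when the batch size is tuned.

**Delays and lower bounds.** Mishchenko et al. (2022) and Koloskova et al. (2022) analyze Asynchronous SGD in terms of the number of workers $n$. A recent preprint (arXiv:2612.47628) shows that constant step sizes of order $1/(nL)$ tolerate arbitrary delays. Arjevani et al. (2020) treat quadratics with one fixed delay. Their lower bound, like those of Woodworth et al. (2018) for dependency graphs, also applies to accelerated methods. Such bounds cannot tell us what is lost by using only plain SGD updates.

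**Acceleration.** Mitliagkas et al. (2016) observed that geometrically distributed staleness gives the expected iterates a momentum term. Varying the step size can also accelerate gradient descent (Young, 1953; Altschuler & Parrilo, 2023), and a tree can imitate this by varying its batch size. Gürbüzbalaban et al. (2026) study explicit momentum under delays.

Thus a tree can hide an accelerated method. *How fast can a tree with distance $R$ be? How much of this speed is available when the workers have fixed computation times?*

### 1.2 Contributions

♠ **A lower bound for all trees (Section 2).** Beyond $R\approx S$, the speed-up grows at most as $\sqrt{R/S}$. The bound holds for every step size, for random trees, and with the maximum distance replaced by an average. We know of no earlier bound of this kind.

♣ **Matching trees (Section 3).** We attain the lower bound on all smooth strongly convex functions, up to a power of $\log\kappa$ multiplying $\sigma^2$.

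♦ **The exact complexity for fixed speeds (Section 3).** For Asynchronous SGD with fixed computation times, we prove a stronger lower bound with exponent $1/3$. We match it up to a constant factor whenever $\sigma^2\ge\varepsilon$.

## 2 Computation Trees: A General Lower Bound

Conditions 1 and 2 of Tyurin & Sivtsov (2025, Theorem 2.4) require that each step of the main branch uses a fresh sample, and that its query point is built from earlier gradients of that branch. We use the following description of such trees.

**Definition 2.1.** A *tree* has a step size $\gamma>0$, a length $K$, and sets $I_k\subseteq\{0,\dots,k-1\}$ for $k<K$. With i.i.d. samples $\xi^k$, it computes

$$z^k=x^0-\gamma\sum_{j\in I_k}\nabla f(z^j;\xi^j),\qquad x^{k+1}=x^k-\gamma\nabla f(z^k;\xi^k),$$

and returns $x^K$. The *shape* $(K,\{I_k\})$ may be random, but it does not depend on $f$ or on the samples. The shape and $\gamma$ may depend on $L,\mu,\Delta,\sigma,\varepsilon$.

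A *chain* is a sequence $j_1<\dots<j_\ell<K$ with $j_i\in I_{j_{i+1}}$ for all $i<\ell$. The tree has *depth at most $D$* if, almost surely, no chain has more than $D$ elements. It has *staleness at most $R$* if, almost surely,

$$\sum_{k<K}(k-|I_k|)\le RK.$$

Since $K$ may be random, this definition covers returning a randomly chosen point of the main branch. The gradients in a chain must be computed one after another, so a run of $T$ seconds has depth at most $T/h$.

**Example.** Condition 3 of Birch SGD bounds the tree distance between $x^k$ and $z^k$ by $R$. It implies $k-|I_k|\le R$, and hence staleness at most $R$. Asynchronous SGD with $n$ workers has staleness at most $n-1$ for arbitrary delays, because each update is missed only by the computations then in progress.

### 2.1 Main theoretical result

> **Theorem 2.2 (Main Theorem).** Consider a tree with staleness at most $R$ and depth at most $D$. Suppose that it returns an $\varepsilon$-stationary point for every one-dimensional quadratic problem satisfying Assumptions 1.1–1.3. Then
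> $$D=\Omega\left(\left(\sqrt\kappa+\kappa\sqrt{\frac{S}{R+1}}+\kappa\frac{S}{R+1}\right)\Lambda\right).\tag{1}$$
> Moreover,
> $$D=\Omega\left(\frac{\kappa\Lambda}{\sqrt{\gamma L(R+1)}}\right).\tag{2}$$

**Conservative step sizes.** The step size in the main theorem of Birch SGD satisfies $\gamma L(R+1)\le1$. By (1) and (2), every tree with such a step size has depth $\Omega(\kappa(1+S/(R+1))\Lambda)$. Synchronized SGD with batch size $R+1$ attains this depth (Lemma B.3 with $m=1$). In this range of step sizes, frequent updates improve the worst case by at most a constant factor.

**Rennala SGD.** With any fixed batch size $B$ and any step size, Rennala SGD needs $\Omega(h\kappa\Lambda)$ seconds. Indeed, on the noiseless function $\lambda x^2/2$, each round multiplies the iterate by $1-\gamma B\lambda$. Convergence for $\lambda=L$ forces $\gamma BL<2$. The multiplier for $\lambda=\mu$ is then at least $1-2/\kappa$.

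**Proof idea.** On $\lambda x^2/2$, a tree multiplies the initial error by $P(-\gamma\lambda)$, where the polynomial $P$ counts chains. The classical Chebyshev argument uses only $P(0)=1$ and $\deg P\le D$, and gives $\sqrt\kappa$. We use two more properties. First, $P$ has integer coefficients, which forces $\gamma L\le8$. Second, small staleness forces many chains, so $P$ grows quickly on the positive axis. A polynomial of low degree cannot grow that quickly while staying small on $[-\gamma L,-\gamma\mu]$. The proof is in Section A.

## 3 Matching Algorithms: Summary and Comparison

**Table 1.** Best worst-case time with $n$ workers and $R=n-1$, in units of $h\Lambda$, when $\sigma^2\ge\varepsilon$ and $n\ge S$.

| Method | Time | Gap between the bounds |
|---|---|---|
| Tuned Rennala SGD | $\kappa$ | constant |
| Best tree with $\gamma\le1/(nL)$ | $\kappa$ | constant |
| Asynchronous SGD, best fixed speeds | $\sqrt\kappa+\kappa(S/n)^{1/3}$ | constant |
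| Best tree | $\sqrt\kappa+\kappa(S/n)^{1/2}$ | $(\log\kappa)^{O(1)}$ |

**1. General trees.** Our trees are sequences of the following blocks.

> **Algorithm 1.** Block of scale $m$ started at $x$, with $J\in\mathbb N$ and $\gamma=1/(2JL)$
>
> 1. Set $y_0=x$ and draw $\ell$ uniformly from $\{1,\dots,m\}$.
> 2. For $t=1,\dots,\ell$, take $J$ fresh stochastic gradients at each of $y_0,\dots,y_{t-1}$, and $J$ more at $y_{t-1}$. Subtract $\gamma$ times their sum from $y_{t-1}$ to obtain $y_t$.
> 3. Return $y_\ell$.

A block is an undamped momentum method stopped at a random time. We take this idea from randomized Hamiltonian descent (Fu & Wibisono, 2025). It suits trees because all its coefficients are integers.

A block has depth at most $m$ and uses at most $2Jm^2$ gradients, all evaluated on its own part of the main branch. Its tree distance is therefore below $2Jm^2$. We run large blocks first, and then decrease their scale to remove the noise they leave behind. Decreasing momentum also appears in the deterministic method of Kim & Fessler (2021).

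> **Theorem 3.1.** Let Assumptions 1.1–1.3 hold. For every integer $R\ge0$, there is a tree with tree distance at most $R$ that returns an $\varepsilon$-stationary point and has depth at most
> $$D=O\left(\left(\sqrt\kappa+\kappa\sqrt{\frac{S'}{R+1}}+\kappa\frac{S'}{R+1}\right)\Lambda\right),\qquad S':=1+(\log\kappa)^{O(1)}\frac{\sigma^2}{\varepsilon}.$$
> It runs in $hD$ seconds on $R+1$ workers with computation time $h$.

**2. Fixed computation times.** A block can be executed asynchronously by assigning each gradient to its own worker, which reads the model and returns its result at the prescribed moments. This requires idle periods and changing computation times. We now rule out both.

**Definition 3.2.** A *fixed cluster* has at most $n$ workers. Worker $i$ joins at a fixed time $t_i\ge0$ and then works without pause, taking exactly $h_i\ge h$ seconds per gradient. Asynchronous SGD applies each arriving gradient with step size $\gamma$, and the worker restarts from the current model. A run of length $T$ returns the model at a uniformly random time in $[T/2,T]$.

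For simultaneous arrivals, our lower bound allows any fixed order of updates and restarts. Our upper bound applies all simultaneous updates before those workers restart.

> **Theorem 3.3.** Suppose that a run of length $T$ on a fixed cluster returns an $\varepsilon$-stationary point for every one-dimensional quadratic problem satisfying Assumptions 1.1–1.3. Whatever the step size,
> $$T=\Omega\left(h\left(\sqrt\kappa+\frac{\kappa}{\sqrt n}+\kappa\left(\frac{\sigma^2}{n\varepsilon}\right)^{1/3}+\kappa\frac{\sigma^2}{n\varepsilon}\right)\Lambda\right).$$

> **Theorem 3.4.** For every $n$, there are a fixed cluster and a step size for which Asynchronous SGD returns an $\varepsilon$-stationary point of every problem satisfying Assumptions 1.1–1.3, with
> $$T=O\left(h\left(\sqrt\kappa+\kappa\sqrt{\frac{\log^3(2n)}{n}}+\kappa\left(\frac{\sigma^2}{n\varepsilon}\right)^{1/3}+\kappa\frac{\sigma^2}{n\varepsilon}\right)\Lambda\right).$$

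When $\sigma^2\ge\varepsilon$, the third term absorbs the second, so the two bounds agree up to a constant factor.

The exponent $1/3$ has a short explanation. By (2), a speed-up by a factor $v$ needs $\gamma Ln\gtrsim v^2$. It also needs about $v/(\gamma L)$ arrivals every $h$ seconds. No worker has had time to correct the noise in the last $h$ seconds of arrivals, so $v\gamma L\sigma^2\lesssim\varepsilon$. Eliminating $\gamma$ gives $v^3\lesssim n\varepsilon/\sigma^2$.

## 4 Insights and Guidelines

With conservative step sizes, the recommendation $R=\Theta(S)$ remains right for strongly convex problems: increasing $R$ further gains at most a constant factor. With larger step sizes, the tree distance becomes a resource. Full acceleration needs $R\gtrsim\kappa S$, and this suffices up to a power of $\log\kappa$. On a fixed cluster with $\sigma^2\ge\varepsilon$, order $\kappa^{3/2}S$ workers are necessary and sufficient.

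The lower bounds do not cover explicit momentum, gradient-dependent shapes, several step sizes, or outputs that average the iterates. The cluster in Theorem 3.4 has designed speeds and joining times, and it uses the stated rule for simultaneous arrivals. We do not know whether the same rate is attainable when all workers start together and each restarts immediately after its own update. We also leave open the logarithmic gaps in Theorems 3.1 and 3.4.

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.
- Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.
- A. Belov and S. Konyagin. An estimate of the free term of a non-negative trigonometric polynomial with integer coefficients. *Izv. Math.* 60(6), 1996.
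- Delay-independent constant stepsizes suffice for pure asynchronous SGD. arXiv:2612.47628.
- M. Fekete. Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten. *Math. Z.* 17, 1923.
- Q. Fu and A. Wibisono. Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time. arXiv:2505.12553, 2025.
- M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.
- T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
- D. Kim and J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *JOTA* 188, 2021.
- A. Koloskova, S. Stich, and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS, 2022.
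- L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
- H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.* 27, 2017.
- A. Maranjyan, A. Tyurin, and P. Richtárik. Ringmaster ASGD: The first asynchronous SGD with optimal time complexity. ICML, 2025.
- K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.
- I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré. Asynchrony begets momentum, with an application to deep learning. arXiv:1605.09774, 2016.
- A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.
- A. Tyurin and D. Sivtsov. Birch SGD: A tree graph framework for local and asynchronous SGD methods. arXiv:2505.09218, 2025.
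- B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Physics* 32, 1953.

## A Proofs of the Lower Bounds

We use three classical facts.

- **Chebyshev's extremal inequality.** Suppose that a real polynomial of degree at most $d$ has absolute value at most $M$ on an interval of length $a$. At a real point at distance $b$ from the interval, its absolute value is at most $M\cosh(d\operatorname{arccosh}(1+2b/a))\le M\exp(2d\sqrt{b/a})$.
- **Harris's inequality (Harris, 1960).** Under a product measure on $\{0,1\}^K$, the probability of an intersection of decreasing events is at least the product of their probabilities.
- **Turán's theorem.** A graph with $K$ vertices and at most $RK$ edges has an independent set of size at least $K/(2R+1)$.

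### A.1 The chain polynomial

Fix a tree satisfying the hypotheses of Theorem 2.2. Define

$$P(u):=\sum_{\text{chains }C}u^{|C|},\qquad Q_j(u):=\sum_{\text{chains }C\text{ starting at }j}u^{|C|-1}.$$

The first sum includes the empty chain. For instance, Vanilla SGD has $P(u)=(1+u)^K$, and Rennala SGD has $P(u)=(1+Bu)^{K/B}$.

**Lemma A.1.** Almost surely, $K\le(2R+1)D$, and $P(u)\ge e^{Ku/2}$ for $u=1/(2R+1)$.

*Proof.* Join $j<k$ by an edge if $j\notin I_k$. This graph has at most $RK$ edges, and each of its independent sets is a chain. Turán's theorem gives the first claim.

Select each vertex independently with probability $q=u/(1+u)$. The selected set equals a given set $C$ with probability $u^{|C|}(1+u)^{-K}$. For each edge, the event that its endpoints are not both selected is decreasing. By Harris's inequality,

$$P(u)\ge(1+u)^K\Pr(\text{the selected set is independent})\ge(1+u)^K(1-q^2)^{RK}.$$

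Since $1-q^2\ge1/(1+u^2)$, we obtain $\log P(u)\ge K(u-u^2/2-Ru^2)=Ku/2$. ∎

In particular, only finitely many shapes occur. Put $\delta:=\sqrt{\varepsilon/(2\mu\Delta)}$. Our assumptions on $\kappa$ and $\varepsilon$ give $\delta\le1/4$ and $\log(1/\delta)\ge\Lambda/4$.

**Lemma A.2.** We have

$$\mathbb E[P(-\gamma\lambda)^2]\le\delta^2\quad\text{for all }\lambda\in[\mu,L],\tag{3}$$

$$\gamma^2L^2\sigma^2\,\mathbb E\sum_{j<K}Q_j(-\gamma L)^2\le\varepsilon.\tag{4}$$

*Proof.* Take $f(x)=\lambda x^2/2$, $x^0=\sqrt{2\Delta/\lambda}$, and $\nabla f(x;\xi)=\lambda x+\xi$, where $\xi=\pm\sigma$ with equal probabilities. The gradients $g^k=\nabla f(z^k;\xi^k)$ satisfy

$$g^k=\lambda x^0+\xi^k-\gamma\lambda\sum_{j\in I_k}g^j.$$

By induction, $g^k$ is the sum of $(-\gamma\lambda)^{\ell-1}(\lambda x^0+\xi^{j_1})$ over all chains $j_1<\dots<j_\ell=k$. Therefore

$$x^K=P(-\gamma\lambda)x^0-\gamma\sum_{j<K}Q_j(-\gamma\lambda)\xi^j.$$

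The samples are independent of the shape, so

$$\varepsilon\ge\mathbb E|\nabla f(x^K)|^2=2\lambda\Delta\,\mathbb E[P(-\gamma\lambda)^2]+\gamma^2\lambda^2\sigma^2\,\mathbb E\sum_{j<K}Q_j(-\gamma\lambda)^2.$$

Both claims follow. ∎

### A.2 The length and the step size

**Lemma A.3.** Let $K_0:=\Lambda/(500\gamma\mu)$. Then $\Pr(K>K_0)>1/2$.

*Proof.* Put $a=\Lambda/500$ and $p(t)=\mathbb E[P(-\gamma\mu t)\mathbf 1\{K\le K_0\}]$. By (3), $|p|\le\delta$ on $[1,2]$. There are at most $\binom K\ell$ chains with $\ell$ elements, so the coefficient of $t^\ell$ in $p$ has absolute value at most $a^\ell/\ell!$.

Truncate $p$ at degree $d=\lfloor\frac12\log\frac1{4\delta}\rfloor\ge0$. On $[1,2]$, the truncation error is at most

$$\sum_{\ell>d}\frac{(2a)^\ell}{\ell!}\le e^{-3(d+1)}\sum_{\ell\ge0}\frac{(2e^3a)^\ell}{\ell!}\le e^{-3(d+1)+41a}.$$

Chebyshev's inequality, applied to the truncation, gives

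$$\Pr(K\le K_0)=p(0)\le e^{2d}\delta+e^{-d-3+41a}.$$

The first term is at most $1/4$. Since $d+3\ge\Lambda/8+1.3$ and $\Lambda>4$, the second is at most $e^{-1.47}<1/4$. ∎

**Lemma A.4.** We have $\gamma LS\le136$.

*Proof.* We first use the classical fact that integer polynomials cannot be small on an interval of length $4$ (Fekete, 1923), in the following mean-square form. Suppose that $b:=\gamma(L-\mu)\ge4$. Parametrize $[-\gamma L,-\gamma\mu]$ by $u=u_0+\frac b2\cos\theta$.

If $P$ has degree $d\ge0$, its leading coefficient is a positive integer. The Fourier coefficient of $e^{id\theta}$ in $P(u)$ is thus at least $(b/4)^d\ge1$. By Parseval's identity, the mean of $P(u)^2$ over $\theta$ is at least $1$ for every shape. This contradicts (3). Hence $b<4$, and so $\gamma L\le8$.

Next, counting subsets of the indices after $j$ gives

$$|Q_j(-\gamma L)-1|\le(1+\gamma L)^{K-1-j}-1.$$

The right side is at most $1/2$ when $K-1-j\le1/(3\gamma L)$. Since $\kappa\Lambda\ge32$, we have $K_0\ge1/(16\gamma L)$. On the event $K>K_0$, at least $1/(16\gamma L)$ indices therefore satisfy $Q_j(-\gamma L)\ge1/2$. Now (4) and Lemma A.3 give $\gamma L\sigma^2\le128\varepsilon$. Adding the two bounds proves the lemma. ∎

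### A.3 Proof of Theorem 2.2

The polynomial $\bar P=\mathbb EP$ has degree at most $D$. By (3), $|\bar P|\le\delta$ on $[-\gamma L,-\gamma\mu]$, an interval of length at least $\gamma L/2$. Chebyshev's inequality gives, for $u\ge0$,

$$\bar P(u)\le\delta\exp\left(2D\sqrt{\frac{2(u+\gamma\mu)}{\gamma L}}\right).\tag{5}$$

At $u=0$, this yields $D\ge\sqrt\kappa\,\Lambda/12$.

Now take $u=1/(2R+1)$. Lemmas A.1 and A.3 and Jensen's inequality give $\bar P(u)\ge e^{uK_0/4}$. If $\gamma\mu\le u$, then (5) implies $uK_0/4\le4D\sqrt{u/(\gamma L)}$, that is,

$$D\ge\frac{\kappa\Lambda}{8000}\sqrt{\frac{u}{\gamma L}}.$$

If $\gamma\mu>u$, then $\kappa\sqrt{u/(\gamma L)}<\sqrt\kappa$, and the same inequality follows from the bound at $u=0$. This proves (2).

Substituting Lemma A.4 into (2) gives the second term of (1). Finally, Lemmas A.1, A.3 and A.4 give

$$D\ge\frac{K_0}{2R+1}=\frac{\kappa\Lambda}{500\gamma L(2R+1)}=\Omega\left(\frac{\kappa S\Lambda}{R+1}\right).\qquad∎$$

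### A.4 Proof of Theorem 3.3

Stopping at the random output time $t$ defines a tree with staleness at most $n-1$ and depth at most $T/h$. Theorem 2.2 gives all the terms except the cube root. It also gives

$$(T/h)^2=\Omega\left(\frac{\kappa^2\Lambda^2}{\gamma Ln}\right).\tag{6}$$

By Lemma A.3, more than $K_0$ gradients arrive by time $3T/4$.

Consider a worker $i$ with $r\ge1$ arrivals by that time. We claim that the set of $t\in[T/2,T]$ for which it has an arrival in $(t-h,t]$ has measure at least $hr/4$.

- Suppose its first arrival is no later than $T/2$. Then $h_i\le T/2$, and each full period of length $h_i$ contributes measure $h$. The total is at least $h\lfloor T/(2h_i)\rfloor\ge hT/(4h_i)\ge hr/3$.
- Otherwise, all $r$ arrivals lie in $(T/2,3T/4]$. They contribute disjoint intervals, each of length at least $\min\{h,T/4\}\ge h/4$.

Summing over the workers, the expected number of arrivals in $(t-h,t]$ is at least $hK_0/(2T)$. A computation that sees such an arrival finishes after $t$. Each such arrival $j$ therefore has $Q_j\equiv1$. By (4),

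$$\frac Th\ge\frac{\gamma^2L^2\sigma^2K_0}{2\varepsilon}=\frac{\gamma L\sigma^2\kappa\Lambda}{1000\varepsilon}.$$

Multiplying by (6) gives $(T/h)^3=\Omega(\kappa^3\Lambda^3\sigma^2/(n\varepsilon))$. ∎

## B Proof of Theorem 3.4

From now on, we shift $f$ so that its minimizer is $0$ and $f^*=0$. Inner products and squared norms of random vectors include the expectation: $\langle a,b\rangle=\mathbb E[a^\top b]$ and $\|a\|^2=\langle a,a\rangle$. We use the standard inequality for smooth convex functions,

$$f(x)\ge f(y)+\nabla f(y)^\top(x-y)+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\qquad(x,y\in\mathbb R^d).\tag{7}$$

**Lemma B.1.** Let $y^+=y-v-\gamma\zeta$, where $\mathbb E[\zeta\mid y,v]=0$. Put $g=\nabla f(y)$ and $g^+=\nabla f(y^+)$. Then

$$\mathbb Ef(y^+)\le\mathbb Ef(y)-\langle g^+,v\rangle-\tfrac1{2L}\|g^+-g\|^2+L\gamma^2\|\zeta\|^2.$$

*Proof.* Apply (7) to the pair $(y,y^+)$, take expectations, and use

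$$-\gamma\langle g^+,\zeta\rangle=-\gamma\langle g^+-\nabla f(y-v),\zeta\rangle\le L\gamma^2\|\zeta\|^2.\qquad∎$$

### B.1 Choosing the speeds

We need a positive cosine polynomial with a small constant term. Its coefficients must be integers because they count workers. Belov & Konyagin (1996) showed that a constant term of order $\log^3m$ suffices for nonnegativity in degree $m$. We prove a variant with the quantitative margin needed here.

For $\omega\in[-\pi,\pi]$, put $\phi=\min\{m,\pi/|\omega|\}$. At $z=e^{1/m+i\omega}$, we have $|1-z|\ge\max\{1/m,2|\sin(\omega/2)|\}\ge1/\phi$.

**Lemma B.2.** There is an absolute constant $C_0\ge2$ with the following property. Let $m,J\in\mathbb N$ satisfy $m=1$ or $J\ge C_0\log^3(2m)$. Then there are integers $J/2\ge a_1\ge\dots\ge a_m=0$ such that $A(z):=J+\sum_{s=1}^ma_sz^s$ satisfies

$$\operatorname{Re}A(e^{1/m+i\omega})\ge\frac J2+\frac{J\phi^2}{240m}\qquad\text{for all }\omega\in[-\pi,\pi].\tag{8}$$

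*Proof.* For $m=1$, take $A=J$. Otherwise, put $H=\sum_{M=1}^m1/M$ and $q_M=\frac1{2m}+\frac1{2MH}$, so that $\sum_{M=1}^mq_M=1$. Draw $J'=\lfloor J/2\rfloor$ independent variables $\ell_j\in\{0,\dots,m-1\}$ with

$$\Pr(\ell_j\ge s)=e^{-s/m}\sum_{M=1}^mq_M(1-s/M)_+.$$

Set $a_s=\#\{j:\ell_j\ge s\}$ and $X_j(\omega)=\frac12+\sum_{s=1}^{\ell_j}e^{s/m}\cos s\omega$. The formula for the Fejér kernel gives

$$\bar X:=\mathbb EX_j=\sum_{M=1}^mq_M\frac{\sin^2(M\omega/2)}{2M\sin^2(\omega/2)}\ge\sum_{M\le\phi}q_M\frac{2M}{\pi^2}\ge\frac{\phi^2}{40m}+\frac{\phi}{20H}.$$

Summing a geometric series gives $|X_j|\le\frac12+2e\phi\le6\phi$. Put $Y=\frac1{J'}\sum_jX_j-\frac12\bar X$. By Hoeffding's inequality, $\Pr(Y(\omega)<0)\le\exp(-cJ/H^2)$ for each $\omega$, where $c>0$ is absolute.

If $C_0$ is large enough, a union bound gives an outcome with $Y\ge0$ at $20m^2$ equally spaced points of the circle. The function $Y$ is $3m^2$-Lipschitz, so $Y\ge-1/2$ everywhere. For this outcome,

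$$\operatorname{Re}A=J-\frac{J'}2+\sum_jX_j\ge J-J'+\frac{J'}2\bar X.$$

Since $J/3\le J'\le J/2$, this proves (8). ∎

Set $c_1=J+a_1$ and $c_s=a_s$ for $2\le s\le m$. For every $s\le m$ and every $j\in\{0,\dots,s-1\}$, let $c_s$ workers with computation time $sh$ join at time $jh$. This cluster has $\sum_ssc_s\le Jm^2$ workers.

Put $N=\sum_sc_s$. Since $eN\ge A(e^{1/m})$, inequality (8) at $\omega=0$ and the bound $a_s\le J/2$ give

$$Jm/700\le N\le Jm.\tag{9}$$

### B.2 Convergence on this cluster

Let $y_t$ be the model at time $th$. Put $F_t=\mathbb Ef(y_t)$ and $g_t=\nabla f(y_t)$, with $g_t=0$ for $t<0$. For a polynomial $p(z)=\sum_sp_sz^s$, write $(pg)_t=\sum_sp_sg_{t-s}$.

At each multiple of $h$, exactly $c_s$ computations of duration $sh$ begin. With $c(z)=\sum_sc_sz^s$, we therefore have

$$y_t=y_{t-1}-\gamma(cg)_t-\gamma\zeta_t\qquad(t\ge1).$$

Given the earlier arrivals, $\zeta_t$ is a sum of at most $N$ independent centered errors. Hence $\|\zeta_t\|^2\le N\sigma^2$.

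**Lemma B.3.** Let $\gamma\le1/(JL)$, $\beta=9000$, and $\rho=\min\{\gamma\mu N/4,\,1/(\beta m)\}$. For every integer $\tau$ with $(1+\rho)^\tau\ge2$,

$$\frac1\tau\sum_{t=\tau}^{2\tau-1}\|g_t\|^2\le48L\Delta(1+\rho)^{-\tau}+16m\gamma L\sigma^2.$$

*Proof.* **Step 1: function values.** Apply Lemma B.1. Since $1/L\ge\gamma J$,

$$F_t-F_{t-1}\le-\gamma\sum_{s\ge1}a_s\langle g_t,g_{t-s}\rangle-\frac{\gamma J}2\left(\|g_t\|^2+\|g_{t-1}\|^2\right)+L\gamma^2N\sigma^2.$$

Put $U_t=F_t-\frac{\gamma J}2\|g_t\|^2$ for $t\ge0$, and $U_{-1}=2\Delta$. The inequality $\|g_t\|^2\le2LF_t$ gives $0\le U_t\le F_t$. It also gives the case $t=0$ of

$$U_t\le U_{t-1}-\gamma\langle g_t,(Ag)_t\rangle+L\gamma^2N\sigma^2\qquad(t\ge0),\tag{10}$$

and the cases $t\ge1$ follow from the previous display.

**Step 2: virtual iterates.** As in Mania et al. (2017), we subtract the gradients that are still being computed. Define

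$$W(z)=\frac{N-c(z)}{1-z},\qquad w_t=y_t-\gamma(Wg)_t,\qquad w_{-1}=y_0.$$

Here $W$ is a polynomial because $c(1)=N$. With $\zeta_0=0$, we have $w_t+\gamma Ng_t=w_{t-1}-\gamma\zeta_t$. Taking squared norms gives

$$\frac{\|w_t\|^2-\|w_{t-1}\|^2}{2\gamma N}\le-\langle g_t,y_t\rangle+\gamma\left\langle g_t,\left((W-\tfrac N2)g\right)_t\right\rangle+\frac{\gamma\sigma^2}2.\tag{11}$$

Averaging (7) and the strong convexity inequality gives

$$\langle g_t,y_t\rangle\ge F_t+\tfrac\mu4\|y_t\|^2+\tfrac1{4L}\|g_t\|^2.$$

Let $V_t=\|w_t\|^2/(2\gamma N)+\beta mU_t\ge0$. By the choice of $\rho$, for $t\ge0$,

$$\rho V_t\le F_t+\frac\mu4\|y_t\|^2+\frac{\gamma}{mN}\|(Wg)_t\|^2.$$

Combining these bounds with (10) and (11), we obtain

$$(1+\rho)V_t\le V_{t-1}-\frac1{4L}\|g_t\|^2-\gamma\Pi_t+\chi,\tag{12}$$

where

$$\Pi_t=\left\langle g_t,\left((\beta mA-W+\tfrac N2)g\right)_t\right\rangle-\frac{\|(Wg)_t\|^2}{mN},\qquad\chi=\frac{\gamma\sigma^2}2+\beta mL\gamma^2N\sigma^2.$$

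**Step 3: positivity.** We control $\Pi_t$ in the frequency domain, as in the method of integral quadratic constraints (Lessard et al., 2016). Define

$$\Pi(z)=\operatorname{Re}\left(\beta mA(z)-W(z)+\tfrac N2\right)-\frac{|W(z)|^2}{mN}.$$

Let $z=e^{1/m+i\omega}$. Then $|W(z)|\le(1+e)N\phi$, so $|W(z)|^2/(mN)\le14J\phi^2$.

The $c_s$ are nonincreasing, so the absolute values of the coefficients of $(1-z)c(z)$ sum to $2c_1\le3J$. Thus $|c(z)|\le3e^2J\phi\le23J\phi$, and

$$\operatorname{Re}\left(W(z)-\tfrac N2\right)=\frac N2\cdot\frac{1-|z|^2}{|1-z|^2}-\operatorname{Re}\frac{c(z)}{1-z}\le23J\phi^2.$$

By (8) and $\beta\ge240\cdot37$, we have $\Pi(z)\ge\beta mJ/2$ on the circle $|z|=e^{1/m}$. Since $-\Pi$ is subharmonic, this bound holds throughout the disc.

Fix $k\ge0$ and put $G(z)=\sum_{t=0}^kg_tz^t$. Apply Parseval's identity on the circle $z=\sqrt{1+\rho}\,e^{i\omega}$, which lies in that disc:

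$$\sum_{t=0}^k(1+\rho)^t\Pi_t\ge\frac1{2\pi}\int_{-\pi}^{\pi}\Pi(z)\|G(z)\|^2\,d\omega\ge\frac{\beta mJ}2\sum_{t=0}^k(1+\rho)^t\|g_t\|^2.$$

The first relation is an inequality because the integral also subtracts the terms of $WG$ of degree above $k$.

**Step 4: summation.** Put $\theta=\frac1{4L}+\frac{\gamma\beta mJ}2$. Then $\chi/\theta\le4m\gamma L\sigma^2$ by (9), and

$$V_{-1}\le\frac{\Delta}{\gamma\mu N}+2\beta m\Delta\le\frac{3\Delta}\rho.$$

Multiply (12) by $(1+\rho)^t$, sum over $0\le t\le k$, and use Step 3. After dividing by $\theta(1+\rho)^k$, we get

$$\sum_{t=0}^k(1+\rho)^{t-k}\|g_t\|^2\le\frac{1+\rho}{\rho}\left(12L\Delta(1+\rho)^{-k}+4m\gamma L\sigma^2\right).$$

Sum this over $k=\tau,\dots,3\tau-1$. Every $t\in[\tau,2\tau)$ receives weight at least $\sum_{i<\tau}(1+\rho)^{-i}\ge(1+\rho)/(2\rho)$, which proves the lemma. ∎

### B.3 Choice of parameters

Take $\gamma=\min\{\frac1{JL},\frac{\varepsilon}{32mL\sigma^2}\}$ and $\tau=\lceil\frac2\rho\log\frac{96L\Delta}\varepsilon\rceil$. By Lemma B.3 and (9), a run of length $T=2\tau h$ returns an $\varepsilon$-stationary point, and

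$$T=O\left(h\left(m+\frac\kappa m+\frac{\kappa\sigma^2}{J\varepsilon}\right)\Lambda\right).\tag{13}$$

Choose $m=\max\{1,\lfloor m^*\rfloor\}$ and $J=\lfloor n/m^2\rfloor$, where

$$m^*=\min\left\{\sqrt\kappa,\ \sqrt{\frac{n}{2C_0\log^3(2n)}},\ \left(\frac{n\varepsilon}{\sigma^2}\right)^{1/3}\right\}.$$

Then $J\ge n/(2m^2)$, Lemma B.2 applies, and the cluster has at most $n$ workers. Moreover, $m^*/2\le m\le\sqrt\kappa$ and

$$\frac{m^2\sigma^2}{n\varepsilon}\le\max\left\{\frac{\sigma^2}{n\varepsilon},\left(\frac{\sigma^2}{n\varepsilon}\right)^{1/3}\right\}.$$

Substituting into (13) proves Theorem 3.4. ∎

## C Proof of Theorem 3.1

For $a\ge1$, we measure the progress available at scale $a$ by the gap between $f$ and its Moreau envelope:

$$\Phi_a(x):=\sup_u\left\{f(x)-f(u)-\frac L{2a^2}\|x-u\|^2\right\}.$$

This quantity is nondecreasing in $a$ and lies in $[0,f(x)]$. Taking $u=x-\nabla f(x)/(2L)$ and $u=(1-a^2/(2\kappa))x$, respectively, gives

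$$\Phi_1(x)\ge\frac{\|\nabla f(x)\|^2}{4L},\qquad\Phi_a(x)\ge\frac{a^2}{4\kappa}f(x)\quad\text{for }a\le\sqrt\kappa.\tag{14}$$

### C.1 One block

**Lemma C.1.** Let $x^+$ be the output of a block of scale $m$ started at a fixed $x$. Put $\mathcal D=f(x)-\mathbb Ef(x^+)+2m^2\gamma\sigma^2$. Then

$$\Phi_m(x)\le100\,\mathcal D,\qquad\|x^+-x\|^2\le54m^2\mathcal D/L.$$

*Proof.* For the analysis, continue the block for all $m$ steps. Put $g_t=\nabla f(y_t)$, $p_t=\sum_{j=0}^tg_j$, $p_{-1}=0$, $F_t=\mathbb Ef(y_t)$, and $\nu=m^2\gamma\sigma^2$. Then

$$y_t=y_{t-1}-\tfrac1{2L}(g_{t-1}+p_{t-1})-\gamma\zeta_t.$$

The $\zeta_t$ are martingale differences, and $\gamma^2\sum_{t\le m}\|\zeta_t\|^2\le2Jm^2\gamma^2\sigma^2=\nu/L$.

**Energy.** Expanding the inner product in Lemma B.1 gives

$$F_t-F_{t-1}\le-\tfrac1{4L}\left(\|p_t\|^2-\|p_{t-1}\|^2+\|g_{t-1}\|^2+\|g_t-g_{t-1}\|^2\right)+L\gamma^2\|\zeta_t\|^2.$$

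Sum these inequalities and use $p_0=g_0$. For $1\le t\le m$,

$$e_t:=F_0-F_t+\nu\ge\frac1{4L}\Big(\|p_t\|^2+\sum_{j=1}^{t-1}\|g_j\|^2+\|g_1-g_0\|^2\Big).$$

Thus $\|p_t\|^2\le4Le_t$. Besides $\|g_1-g_0\|^2$, the bracket contains either $\|g_1\|^2$ or $\|g_1+g_0\|^2$. Hence also $\|p_0\|^2\le8Le_t$.

Since $\frac1m\sum_{t=1}^me_t=\mathcal D-\nu$, we have $\mathcal D\ge\nu$ and

$$\sum_{t=0}^m\|p_t\|^2\le12Lm\mathcal D,\qquad\sum_{t=0}^m\|g_t+p_t\|^2\le108Lm\mathcal D.\tag{15}$$

The second bound uses $g_t+p_t=2p_t-p_{t-1}$. Both bounds hold with $\mathcal D-\nu$ in place of $\mathcal D$. Therefore, for every $t\le m$,

$$\|y_t-x\|^2\le\frac{2m}{4L^2}\cdot108Lm(\mathcal D-\nu)+\frac{2\nu}L\le\frac{54m^2\mathcal D}L.\tag{16}$$

This proves the second claim.

**Progress.** The $e_t$ are nonnegative, so some integer $t\in[m/2,m]$ has $e_t\le2\mathcal D$. For this $t$, we have $\|p_t\|^2\le8L\mathcal D$. Fix $u$ with $f(u)\le f(x)$. Convexity and summation by parts give

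$$\frac m2(f(x)-f(u))-m\mathcal D\le\sum_{j=0}^t\langle g_j,y_j-u\rangle=\langle p_t,y_t-u\rangle+\frac1{2L}\sum_{j<t}\langle p_j,g_j+p_j\rangle.$$

By (15) and the Cauchy–Schwarz inequality, the last term is at most $18m\mathcal D$. By (16),

$$\langle p_t,y_t-u\rangle\le\frac{2m}L\|p_t\|^2+\frac L{8m}\|y_t-u\|^2\le30m\mathcal D+\frac L{4m}\|x-u\|^2.$$

Dividing by $m/2$ gives $f(x)-f(u)-\frac L{2m^2}\|x-u\|^2\le98\mathcal D$. This inequality is trivial when $f(u)>f(x)$, so the first claim follows. ∎

### C.2 Decreasing the scale

**Lemma C.2.** Let $m\in\mathbb N$ and $a\ge m$. There is a sequence of blocks of scale $m$, with at most $a^2/m$ steps in total, that maps any $x$ to a point $x'$ satisfying

$$\frac{\mathbb E\Phi_m(x')}{m^2}\le C_1\left(\frac{\Phi_a(x)}{a^2}+\gamma\sigma^2\right),\qquad C_1=21600.$$

*Proof.* Let $k=\lfloor a^2/(54m^2)\rfloor$. If $k=0$, take $x'=x$ and use $\Phi_m\le\Phi_a$.

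Otherwise, let $x_0=x,x_1,\dots,x_k$ be the points produced by consecutive blocks. We stop at $x'=x_i$, where $i$ is uniform in $\{0,\dots,k-1\}$. The expectations of the quantities $\mathcal D$ of the $k$ blocks sum to

$$\Sigma=f(x)-\mathbb Ef(x_k)+2km^2\gamma\sigma^2.$$

Lemma C.1 gives $\|x_k-x\|^2\le54km^2\Sigma/L\le a^2\Sigma/L$. By the definition of $\Phi_a$, we get $f(x)-\mathbb Ef(x_k)\le\Phi_a(x)+\Sigma/2$. Hence

$$\Sigma\le2\Phi_a(x)+4km^2\gamma\sigma^2.$$

Lemma C.1 also gives $\mathbb E\Phi_m(x')\le100\Sigma/k$. The claim follows from $km^2\ge a^2/108$. ∎

### C.3 The full tree

Put

$$q=\lceil\log_2\log_2\kappa\rceil,\qquad\Gamma=(2C_1)^q=(\log\kappa)^{O(1)},\qquad J=1+\lfloor3200\,\Gamma\sigma^2/\varepsilon\rfloor=O(S').$$

If $R+1<2J$, use Synchronized SGD with $R+1$ workers. This is the cluster of Section B with $m=1$, and its tree distance is at most $R$. By (13), it takes $O(\kappa\Lambda J/(R+1))$ steps, as required.

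Otherwise, set $\gamma=1/(2JL)$ and

$$M=\left\lfloor\min\left\{\sqrt\kappa/2,\ \sqrt{(R+1)/(2J)}\right\}\right\rfloor\ge1.$$

All blocks below have scale at most $M$. Thus the tree distance is at most $R$, and $R+1$ workers can perform each step in $h$ seconds.

**First phase.** By Lemma C.1 and (14), a block of scale $M$ satisfies

$$\mathbb Ef(x^+)\le\left(1-\frac{M^2}{400\kappa}\right)f(x)+2M^2\gamma\sigma^2.$$

Run $\lceil400\kappa M^{-2}(\Lambda+\log(8\Gamma))\rceil$ such blocks. They take $O(\kappa\Lambda/M)$ steps and produce a point $\hat x$ with

$$\frac{\mathbb E\Phi_{\sqrt\kappa}(\hat x)}{\kappa}\le\frac{\mathbb Ef(\hat x)}\kappa\le b:=\frac{\varepsilon}{8\Gamma L}+800\gamma\sigma^2.$$

**Second phase.** Set $m_0=\sqrt\kappa$ and $m_{i+1}=\max\{1,\lfloor m_i^2M/\kappa\rfloor\}$. This sequence is nonincreasing, and $m_1=M$. As long as $m_i>1$, induction gives $m_iM/\kappa\le2^{-2^i}$. Hence $m_q=1$.

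Starting from $\hat x$, apply Lemma C.2 with $(a,m)=(m_i,m_{i+1})$ for $i=0,\dots,q-1$. Each application takes at most $m_i^2/m_{i+1}\le2\kappa/M$ steps. Since $b\ge\gamma\sigma^2$, the final point $\bar x$ satisfies $\mathbb E\Phi_1(\bar x)\le(2C_1)^qb=\Gamma b$. By (14),

$$\mathbb E\|\nabla f(\bar x)\|^2\le4L\Gamma b=\frac\varepsilon2+\frac{1600\,\Gamma\sigma^2}J\le\varepsilon.$$

Since $q=O(\Lambda)$, the total number of steps, and hence the depth, is

$$O\left(\frac{\kappa\Lambda}M\right)=O\left(\left(\sqrt\kappa+\kappa\sqrt{\frac{S'}{R+1}}\right)\Lambda\right).\qquad∎$$
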